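\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,tcolorbox}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pairs}{\textnormal{PAIRS}}
\newcommand{\cons}{\textnormal{CONS}}
\newcommand{\cc}{\textnormal{CC}}
\newcommand{\OPT}{\textnormal{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\comp}{comp}

\title{The Additive Price of Bridging in Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the worst case, a voting rule must give up a constant fraction of
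proportionality to secure a constant fraction of a bridging score. We show
that robust bridging between groups has only an additive price. Consider
approval-based participatory budgeting with cost utilities and largest project
cost $\gamma$. For every rational $\sigma>1$, every election has an outcome in
which any two disjoint groups of $r$ voters who approve a common project, and
can each pay for it $\sigma$ times, are joined by at least $(1-1/\sigma)r$
voter-disjoint chains. Such an outcome exists in the core up to an additive
$(\sigma+3)\gamma$. One that satisfies EJR+ (up to any project) with a further
additive loss of $\sigma\gamma$ can be computed in polynomial time. With a loss
of $s\gamma$ for $s<1$, or with exact EJR, not even one chain can be
guaranteed.

If the election is connected and the supporters of each project own at least
$3\gamma$ of the budget, a loss of $2\gamma$ in EJR+ also allows a
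$(1-1/e)^2$-approximation of CONS in polynomial time. Unless
$\mathrm P=\mathrm{NP}$, this ratio is optimal even without proportionality.
Without the time limit, the optimal ratio at constant loss is $9/16$. Finally,
the weaker axiom PJR+ allows robust bridging in every election with no further
loss.
\end{abstract}

\section{Introduction}

Participatory budgeting (PB) determines how much each group of residents
receives, and also which facilities different groups will share.
Proportionality axioms address only the first question. An outcome can give
every group its due while the groups have no funded project in common.

\citet{dong2025} measure the second aspect by two scores. \pairs{} is the
number of voter pairs with a common winner, and \cons{} is the number of pairs
joined by a chain of such pairs. They prove that a rule guaranteeing
$\alpha^2$-\cons{} and $\beta$-EJR must have $\alpha+\beta\le1$, where
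$\beta$-EJR is Extended Justified Representation with all budget shares scaled
by $\beta$. Thus any constant guarantee for \cons{} costs a constant fraction
of proportionality.

\citet{neoh2026} bring these scores to PB and ask whether the two goals can be
met in a given election. For EJR, they show that this question is
$\Sigma_2^P$-complete. They leave three directions open: voting rules that take
bridging into account, notions that recognize several independent connections,
and a sound treatment of costs. Their data show why the second direction
matters. A single voter who approves all funded projects already connects all
covered voters, and such voters are common.

We address the three directions together by treating bridging as an
entitlement. Suppose that two groups of $r$ voters approve a common project
and could each pay for it several times. Funding the project would join them by
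$r$ disjoint chains. The budget cannot pay for every such project, so we ask
that the funded projects supply most of these chains for all such groups at
once. We show that this costs each group a constant number of projects, however
large its entitlement is.

\subsection{Our Contribution}

We measure the loss in proportionality, called \emph{slack}, in multiples of
the largest project cost $\gamma$. In committee elections, EJR+ with an integer
slack $s$ promises $\ell-s$ seats wherever EJR+ promises $\ell$.

In Section~\ref{sec:linking}, we show that every election has a
\emph{$\sigma$-linked} outcome for every rational $\sigma>1$. In such an
outcome, groups that can each pay for their common project $\sigma$ times
receive at least $(1-1/\sigma)r$ of the $r$ chains. A $\sigma$-linked outcome
satisfying EJR+ with slack $\sigma$ can be computed in polynomial time, and one
in the core with slack $\sigma+3$ always exists. The threshold of one project
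is sharp for EJR+. With slack below one, and also under exact EJR, two groups
may be left without any chain, however many times they can pay for their
project.

In Section~\ref{sec:cons}, we return to \cons{}. We assume that the election is
connected and that the supporters of each project own at least $3\gamma$ of the
budget. For committees of size $k$, this means $3n/k$ supporters per candidate.
On these elections, exact EJR can still force an arbitrarily small \cons{}
ratio. With slack two, a polynomial-time rule attains $(1-1/e)^2$-\cons{}.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule has a better constant
guarantee on this class, even if it ignores proportionality. Without the time
limit, the optimal ratio at constant slack is $9/16$. No such result holds for
\pairs{}.

In Section~\ref{sec:pjr}, we give a simple polynomial-time rule that satisfies
the weaker axiom PJR+ without slack. In every election it supplies all $r$
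chains, less the number of voters needed to pay for the common project. Its
guarantee degrades only linearly when funded projects are cancelled.

\section{Related Work}

\paragraph{Bridging and Interlacing Committees.}
The closest works are those of \citet{dong2025} and \citet{neoh2026}. Besides
their trade-offs, \citet{dong2025} obtain $\frac14$-\cons{} together with
$\frac12$-EJR on a restricted preference domain. \citet{bielous2026} observe
that \cons{} cannot detect fragile bridges and propose maximizing edge
expansion. They show that it is NP-complete to decide whether any committee has
positive expansion. We ask for a local guarantee that can be met in every
election together with proportionality.

\paragraph{Proportionality and Completion.}
EJR and the core for committees are due to \citet{aziz2017}.
\citet{brill2023} introduce EJR+, PJR+, and the Greedy Justified Candidate
Rule, which we adapt in Lemma~\ref{lem:ejr}. \citet{brill2024}, building on
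\citet{elkind2022}, complete any committee paid for by its supporters to one
with $3/4$ of the optimal coverage. The coverage step of
Theorem~\ref{thm:cons} follows their argument.

\citet{becker2026} prove that the core of a committee election is nonempty by
maximizing a harmonic entropy of payments and reserves. \citet{kroer2025} use
Shannon entropy for divisible projects. Lemma~\ref{lem:core} follows the plan
of \citet{becker2026}, including their water-level operation for adding a
project. It additionally has to handle unequal costs and leave enough money
unspent for bridging.

\paragraph{Connectivity Certificates.}
Our potential function is a Dilworth truncation of the coverage function, an
object whose dependence on a parameter was studied by \citet{narayanan1991}.
The rule of Section~\ref{sec:pjr} is modeled on the maximum adjacency orderings
behind sparse connectivity certificates \citep{nagamochi1992,frank1993}.
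Joining two components by two projects in Section~\ref{sec:cons} is a standard
step for connected dominating sets \citep{guha1998}.

\section{Preliminaries}

\subsection{Participatory Budgeting (PB)}

An election consists of a set $N$ of $n\ge2$ voters, a set $P$ of projects with
positive rational costs $c(p)$, a positive rational budget $b$, and ballots
$A_i\subseteq P$. An \emph{outcome} is a set $W\subseteq P$. It is
\emph{feasible} if $\cost(W)=\sum_{p\in W}c(p)\le b$. Voter $i$ has utility
$u_i(W)=\cost(A_i\cap W)$. Throughout,
\[
 h=b/n\qquad\text{and}\qquad \gamma=\max_{p\in P}c(p).
\]
The \emph{share} of a group $S\subseteq N$ is $h|S|$. In a unit-cost election,
$\gamma=1$ and $b$ is the committee size $k$.

Let $N_p$ be the set of supporters of $p$. An outcome $W$ \emph{covers} the
voters in $N_W=\bigcup_{p\in W}N_p$, and its Chamberlin--Courant score is
$\cc(W)=|N_W|$. We write $W+p$ for $W\cup\{p\}$.

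\subsection{Bridging and Representation Guarantees}

The \emph{voter graph} of $W$ joins two voters if they approve a common project
in $W$. Its paths are called \emph{chains}. The score $\pairs(W)$ is its number
of edges, and $\cons(W)$ is the number of voter pairs joined by a chain. Let
$\comp(W)$ be the number of components formed by the covered voters. The
election is \emph{connected} if the voter graph of $P$ is connected. For a
score $f$, an outcome achieves $\alpha$-$f$ if $f(W)\ge\alpha\OPT_f$, where
$\OPT_f$ is the maximum over feasible outcomes.

For disjoint $X,Y\subseteq N$, let $\kappa_W(X,Y)$ be the maximum number of
voter-disjoint chains from $X$ to $Y$. By Menger's theorem, this is the minimum
size of a set $Z\subseteq N$ that meets every such chain.

\begin{definition}[Linked Outcome]
Let $\sigma>1$. An outcome $W$ is \emph{$\sigma$-linked} if, for every project
$p$ and all disjoint $X,Y\subseteq N_p$ with $|X|=|Y|=r$ and
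$hr\ge\sigma c(p)$,
\[
 \kappa_W(X,Y)\ge(1-1/\sigma)\,r .
\]
\end{definition}

Costs determine which groups have a claim, and each voter can contribute only
one chain toward it.

\begin{definition}[Proportionality with Slack]
Let $s\ge0$. In the following conditions, $S$ ranges over nonempty groups and
$T$ over sets of projects. An outcome $W$
\begin{itemize}
\item satisfies \emph{EJR with slack $s$} if, whenever
$T\subseteq\bigcap_{i\in S}A_i$ and $\cost(T)\le h|S|$, some $i\in S$ has
$u_i(W)+s\gamma\ge\cost(T)$;
\item satisfies \emph{EJR+ with slack $s$} if, whenever $p\notin W$ and
$S\subseteq N_p$, some $i\in S$ has $u_i(W)+c(p)+s\gamma>h|S|$;
\item is in the \emph{core with slack $s$} if, whenever $\cost(T)\le h|S|$,
some $i\in S$ has $u_i(W)+s\gamma\ge u_i(T)$;
\item satisfies \emph{PJR+} if, whenever $p\notin W$ and $S\subseteq N_p$, we
have $\cost(W\cap\bigcup_{i\in S}A_i)+c(p)>h|S|$.
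\end{itemize}
\end{definition}

Slack zero gives the usual axioms, with EJR+ and PJR+ in their ``up to any
project'' form for PB. EJR with slack $s+1$ follows from EJR+ with slack $s$,
and EJR with slack $s$ follows from the core with slack $s$. All these
properties, including being $\sigma$-linked, are preserved when projects are
added.

\section{Linking Voters at an Additive Price}\label{sec:linking}

Our main result holds without any restriction on the ballots or the costs.

\begin{theorem}\label{thm:main}
For every election and every rational $\sigma>1$:
\begin{enumerate}
\item[(a)] a feasible $\sigma$-linked outcome satisfying EJR+ with slack
$\sigma$ can be computed in polynomial time;
\item[(b)] there exists a feasible $\sigma$-linked outcome in the core with
slack $\sigma+3$.
\end{enumerate}
\end{theorem}

\paragraph{Fees for bridging.}
We first choose a proportional outcome $W_0$ and then add bridges. For a voter
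$i\in N_{W_0}$, define
\[
 t_i=\max\{|N_p|:p\in A_i\cap W_0\}
 \qquad\text{and}\qquad
 f_i=\min\{h,\ \sigma\gamma/t_i\}.
\]
We call $f_i$ her \emph{fee}. The supporters of any project in $W_0$ owe at
most $\sigma\gamma$ in total, however many they are. Call $W_0$ \emph{solvent}
if its covered voters can jointly pay for it and for their fees:
\[
 \cost(W_0)+\sum_{i\in N_{W_0}}f_i\le h\cdot\cc(W_0).
\]
Since $h\cdot\cc(W)\le b$ for every $W$, Theorem~\ref{thm:main} follows from
the next three lemmas. Their full proofs are in Appendix~\ref{app:linking}.

\begin{lemma}\label{lem:completion}
Given a solvent outcome $W_0$, one can compute in polynomial time a
$\sigma$-linked outcome $W\supseteq W_0$ with $\cost(W)\le h\cdot\cc(W)$. If
$h|N_p|\ge(\sigma+1)\gamma$ for every $p\in P$, then moreover every project has
a supporter in $N_W$, and
\[
 \cost(W)+\sigma\gamma\comp(W)\le h\cdot\cc(W).
\]
\end{lemma}
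\begin{proof}[Proof sketch]
We process the group sizes $t$ in decreasing order. At size $t$, a potential
counts the clusters of funded projects, discounted by $1/t$ for each repeated
appearance of a voter in different clusters. Fees pay for the increases of this
potential, and its decreases pay for bridges. If a project is not worth buying,
then most of its supporters are already covered by one cluster that survives
the deletion of any $(1-1/\sigma)t$ voters.
\end{proof}

\begin{lemma}\label{lem:ejr}
A solvent outcome satisfying EJR+ with slack $\sigma$ can be computed in
polynomial time.
\end{lemma}

\begin{lemma}\label{lem:core}
There exists a solvent outcome in the core with slack $\sigma+3$.
\end{lemma}
\begin{proof}[Proof sketch]
Each voter divides her share among her funded projects and a reserve, which is
weighted like a project of cost $(\sigma+2)\gamma$. We maximize the entropy of
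these payments minus the cost of the outcome. Since adding a project does not
help, the payments yield prices that certify the core condition. Since removing
one does not help, a small part of the reserves covers all underpayments. The
remainder covers the fees.
\end{proof}

\begin{remark}\label{rem:corridor}
The outcomes of Theorem~\ref{thm:main} also reproduce indirect connections. Let
$p_1,\dots,p_j$ be any projects, each of cost at most $hr/\sigma$, such that
consecutive ones have at least $2r$ common supporters. Then
$\kappa_W(X,Y)\ge(1-1/\sigma)r$ for all disjoint $X\subseteq N_{p_1}$ and
$Y\subseteq N_{p_j}$ of size $r$. The bound does not depend on $j$, and the
sequence as a whole need not fit the budget. Appendix~\ref{app:completion}
proves this stronger form.
\end{remark}

\subsection{One Project Is Necessary}

Say that $W$ \emph{$\tau$-severs} a project $p$ if two disjoint groups
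$X,Y\subseteq N_p$ of equal size, each with share at least $\tau c(p)$, have
$\kappa_W(X,Y)=0$. By Theorem~\ref{thm:main}, EJR+ with any slack above one can
be met without $\tau$-severing any project, for a constant $\tau$.

\begin{theorem}\label{thm:lower}
Let $\tau$ be a positive integer.
\begin{enumerate}
\item[(a)] For every $s\in[0,1)$, there is a unit-cost election in which every
feasible outcome satisfying EJR+ with slack $s$ must $\tau$-sever a project.
\item[(b)] For every $\varepsilon>0$, there is a connected unit-cost election,
with at least $\tau n/k$ supporters per project, in which every feasible EJR
outcome $W$ must $\tau$-sever a project and has
$\cons(W)\le\varepsilon\OPT_{\cons}$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Arrange districts along a path, with one bridging project between the border
voters of consecutive districts. The local claims overlap so that they consume
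almost the entire share of a district, whether or not its bridges are funded.
Appendix~\ref{app:lower} gives both constructions.
\end{proof}

\section{Simultaneously Approximating CONS and Representation}\label{sec:cons}

We next compare our outcomes with the unconstrained \cons{} optimum. Call an
election \emph{well supported} if it is connected and $h|N_p|\ge3\gamma$ for
every project $p$. By Theorem~\ref{thm:lower}(b), exact EJR allows no positive
\cons{} guarantee on this class.

\begin{theorem}\label{thm:cons}
In every well-supported election:
\begin{enumerate}
\item[(a)] one can compute in polynomial time a feasible $2$-linked outcome that
satisfies EJR+ with slack $2$ and achieves $(1-1/e)$-\cc{} and
$(1-1/e)^2$-\cons{};
\item[(b)] there exists a feasible $2$-linked outcome that achieves
$\frac34$-\cc{} and $\frac9{16}$-\cons{}. It can be chosen to satisfy EJR+ with
slack $2$, or to be in the core with slack $5$.
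\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For $\sigma=2$, Lemma~\ref{lem:completion} leaves $2\gamma$ unspent for each
component, which suffices to join all components. The shares of the uncovered
voters then pay for further coverage. Every added project meets the single
component, so $\cons(W)=\binom{\cc(W)}2$. \citet{neoh2026} observe this
identity in their data. Here the rule enforces it.
\end{proof}

Both \cons{} ratios are optimal, and \pairs{} admits no counterpart.

\begin{proposition}\label{prop:tight}
Fix $\varepsilon>0$ and $s\ge0$. Among well-supported unit-cost elections:
\begin{enumerate}
\item[(a)] unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always
finds a feasible outcome achieving $((1-1/e)^2+\varepsilon)$-\cons{};
\item[(b)] there is one in which no feasible outcome satisfying EJR with slack
$s$ achieves $(\frac9{16}+\varepsilon)$-\cons{};
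\item[(c)] there is one in which no feasible outcome satisfying EJR with slack
$s$ achieves $\varepsilon$-\pairs{}.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:cons} proves both results.

\section{Linking without Slack}\label{sec:pjr}

Slack is measured in units of $\gamma$, so the proportionality guarantees above
are informative for groups whose share exceeds a few of the most expensive
projects. If EJR+ is weakened to PJR+, the dependence on $\gamma$ disappears.

\begin{tcolorbox}[title=Maximum Adjacency Rule]
Give each voter the amount $h$. Call an unfunded project \emph{open} if its
supporters still hold at least its cost. While some project is open, fund an
open project whose supporters have \emph{spent the most} in total. Charge its
cost to its supporters in a fixed order, without overdrawing anyone.
\end{tcolorbox}

\begin{theorem}\label{thm:ma}
In every election, the Maximum Adjacency Rule computes in polynomial time a
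feasible outcome $W$ satisfying PJR+. For every $p\notin W$, all disjoint
$X,Y\subseteq N_p$ of size $r$, and every $F\subseteq W$,
\[
 \kappa_{W\setminus F}(X,Y)>r-\frac{c(p)+\cost(F)}{h}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Cancel the projects in $F$ and delete a set $Z$ of voters. At any time the rule
works inside one of the remaining components. What the supporters of an open
project have spent outside this component is bounded by $\cost(F)$ plus the
money spent by $Z$. The choice of the next project restores this bound whenever
the rule moves to another component. Appendix~\ref{app:ma} gives the details.
\end{proof}

Taking $F=\emptyset$ shows that this one outcome is $\sigma$-linked for all
$\sigma>1$ simultaneously.

\section{Conclusion}

In every election, groups that can pay several times for a common project can
be joined by many disjoint chains at an additive cost to proportionality.
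Measured in the largest project cost, this price is zero for PJR+, has
threshold one for EJR+, and is constant for the core. On well-supported
elections, slack two also allows the best \cons{} ratio attainable in
polynomial time, unless $\mathrm P=\mathrm{NP}$.

Several questions remain. We do not settle EJR+ with slack exactly one, or
whether the slack must grow as the fraction of chains approaches one. Our core
results are existence statements, and we give no efficient algorithm for them.
It would also be useful to evaluate the rules on real elections. In the small
elections studied by \citet{neoh2026}, one project may take much of the budget,
and then Theorem~\ref{thm:ma} is the relevant guarantee.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2017)]{aziz2017}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
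\emph{Social Choice and Welfare}, 48(2), 2017.

\bibitem[Becker et~al.(2026)]{becker2026}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
arXiv:2609.11912, 2026.

\bibitem[Bielous and Meir(2026)]{bielous2026}
G.~Bielous and R.~Meir.
Interlacing committees with edge-expansion. arXiv:2611.25852, 2026.

\bibitem[Brill and Peters(2023)]{brill2023}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
In \emph{EC}, 2023.

\bibitem[Brill and Peters(2024)]{brill2024}
M.~Brill and J.~Peters.
Completing priceable committees: Utilitarian and representation guarantees for
proportional multiwinner voting. In \emph{AAAI}, 2024. arXiv:2312.08187.

\bibitem[Dong et~al.(2025)]{dong2025}
C.~Dong, M.~Bullinger, T.~W\k{a}s, L.~Birnbaum, and E.~Elkind.
Selecting interlacing committees. arXiv:2509.02519, 2025.

\bibitem[Elkind et~al.(2022)]{elkind2022}
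E.~Elkind, P.~Faliszewski, A.~Igarashi, P.~Manurangsi, U.~Schmidt-Kraepelin,
and W.~Suksompong. The price of justified representation. In \emph{AAAI}, 2022.

\bibitem[Feige(1998)]{feige1998}
U.~Feige. A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Frank et~al.(1993)]{frank1993}
A.~Frank, T.~Ibaraki, and H.~Nagamochi.
On sparse subgraphs preserving connectivity properties.
\emph{Journal of Graph Theory}, 17(3), 1993.

\bibitem[Guha and Khuller(1998)]{guha1998}
S.~Guha and S.~Khuller.
Approximation algorithms for connected dominating sets.
\emph{Algorithmica}, 20(4), 1998.

\bibitem[Kroer and Peters(2025)]{kroer2025}
C.~Kroer and D.~Peters.
Computing Lindahl equilibrium for public goods with and without funding caps.
In \emph{EC}, 2025.

\bibitem[Nagamochi and Ibaraki(1992)]{nagamochi1992}
H.~Nagamochi and T.~Ibaraki.
A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of
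a $k$-connected graph. \emph{Algorithmica}, 7, 1992.

\bibitem[Narayanan(1991)]{narayanan1991}
H.~Narayanan. The principal lattice of partitions of a submodular function.
\emph{Linear Algebra and its Applications}, 144, 1991.

\bibitem[Neoh et~al.(2026)]{neoh2026}
T.~Y. Neoh, J.~Chooi, A.~Satish, and A.~Laprevotte.
Bridging in participatory budgeting. arXiv:2611.39111, 2026.

\bibitem[Schrijver(2003)]{schrijver2003}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\end{thebibliography}

\clearpage
\appendix

\section{Omitted Proofs for Linking at an Additive Price}\label{app:linking}

\subsection{Proof of Lemma~\ref{lem:completion}}\label{app:completion}

\paragraph{Defining the potential.}
Let $t>0$, and let $V$ be a set of projects that each have a supporter. With
$\Pi$ ranging over the partitions of $V$ into nonempty blocks, define
\begin{align*}
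 \varphi_t(V)&=\min_\Pi\sum_{B\in\Pi}\bigl(\cc(B)-t\bigr),\\
 G_t(V)&=\frac{\cc(V)-\varphi_t(V)}{t}
 =\max_\Pi\Bigl(|\Pi|-\frac{\sum_{B\in\Pi}\cc(B)-\cc(V)}{t}\Bigr).
\end{align*}
Both are zero for $V=\emptyset$. The numerator in the last expression is
nonnegative, so $G_t(V)$ is nondecreasing in $t$. Grouping the projects by
component shows that $G_t(V)\ge\comp(V)\ge0$.

For a submodular function given by a value oracle, the minimum of its sum over
the blocks of a partition into nonempty sets is computable in polynomial time.
This minimum is the Dilworth truncation \citep[Chapter~48]{schrijver2003}.
Since $B\mapsto\cc(B)-t$ is submodular, we can compute $\varphi_t$ in
polynomial time.

Call a nonempty set $B$ of projects a \emph{$t$-cluster for $p$} if
$|N_p\setminus N_B|<t/\sigma$ and every split of $B$ into two nonempty parts
$B_1,B_2$ satisfies $|N_{B_1}\cap N_{B_2}|>(1-1/\sigma)t$. In particular,
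$\{p\}$ is a $t$-cluster for $p$.

\begin{lemma}\label{lem:cluster}
Let $p\notin V$ and $\Delta=\varphi_t(V+p)-\varphi_t(V)$.
\begin{enumerate}
\item If $|N_p|\ge t$, then $\Delta\ge0$.
\item If $|N_p|\ge(1+1/\sigma)t$ and $\Delta<t/\sigma$, then $V$ contains a
$t$-cluster for $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a partition attaining $\varphi_t(V+p)$. If $\{p\}$ is a block, the other
blocks partition $V$, so $\Delta\ge|N_p|-t$. This gives (1), and it cannot
happen under the assumptions of (2).

Otherwise $p$ lies in a block $B+p$ with $\emptyset\ne B\subseteq V$. Removing
$p$ gives a partition of $V$ of value $\varphi_t(V)+\Delta-|N_p\setminus N_B|$.
Hence $\Delta\ge|N_p\setminus N_B|\ge0$. This proves (1) and the first cluster
condition in (2). Splitting $B$ into $B_1,B_2$ changes the value by a further
$|N_{B_1}\cap N_{B_2}|-t$. The result is still at least $\varphi_t(V)$, so
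$|N_{B_1}\cap N_{B_2}|\ge t-\Delta>(1-1/\sigma)t$.
\end{proof}

\paragraph{The algorithm.}
Put $t^*=\sigma\gamma/h$ and start with $V=\emptyset$. For each \emph{level}
$t\in\{1,\dots,n\}\cup\{t^*\}$, in decreasing order, perform two steps.
\begin{enumerate}
\item Add to $V$ every $p\in W_0\setminus V$ with $|N_p|\ge t$.
\item While some $p\notin V$ satisfies $|N_p|\ge t$, $\sigma c(p)\le ht$, and
$\varphi_t(V+p)\ge\varphi_t(V)+t/\sigma$, add it to $V$.
\end{enumerate}
Return $W=V\cup W_0$. Any project of $W_0$ outside the final $V$ has no
supporters, so $N_W=N_V$. The running time is polynomial. By
Lemma~\ref{lem:cluster}(2), the following holds at the end of level $t$:
\begin{equation}\label{eq:cluster}
 \text{if $\sigma c(p)\le ht$ and $|N_p|\ge(1+1/\sigma)t$, then $V$ contains a
 $t$-cluster for $p$.}
\end{equation}

\paragraph{Linking.}
Let $X,Y,r$ and $p_1,\dots,p_j$ be as in Remark~\ref{rem:corridor}. The case
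$j=1$ is the definition of a $\sigma$-linked outcome. Each $p_a$ has at least
$2r$ supporters, so~\eqref{eq:cluster} gives an $r$-cluster $B_a\subseteq W$
for it. Let $Z$ be any set of at most $(1-1/\sigma)r$ voters.

The two parts of every split of $B_a$ have a common supporter outside $Z$.
Hence all voters of $N_{B_a}\setminus Z$ are joined by chains avoiding $Z$.
Consecutive clusters cover more than $2r-2r/\sigma\ge|Z|$ common voters, so one
of these lies outside $Z$. Finally, $B_1$ covers more than $(1-1/\sigma)r$
members of $X$, hence one outside $Z$, and the same holds for $B_j$ and $Y$.
Thus some chain from $X$ to $Y$ avoids $Z$. Menger's theorem gives the required
bound.

\paragraph{Cost.}
Put $f_i=h$ for $i\notin N_{W_0}$, and let $\pi(t)=\min\{\sigma\gamma,ht\}$. We
claim that throughout level $t$,
\begin{equation}\label{eq:invariant}
 \cost(V\setminus W_0)+\pi(t)\,G_t(V)\le\sum_{i\in N_V}f_i .
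\end{equation}
Initially both sides are zero. Passing to a lower level cannot increase the
left side, because $\pi(t)$ and $G_t(V)$ are nonnegative and nondecreasing in
$t$.

Suppose that $p$ is added at level $t$, covers $\nu$ new voters, and changes
$\varphi_t$ by $\Delta$. Every voter $i\in N_{W_0}$ is covered by the end of
level $t_i$. Hence each new voter has $t_i\le t$ or lies outside $N_{W_0}$, and
in both cases $f_i\ge\pi(t)/t$. The right side of~\eqref{eq:invariant}
therefore grows by at least $\nu\pi(t)/t$. The term $\pi(t)G_t(V)$ grows by
$(\nu-\Delta)\pi(t)/t$. In Step~1, the cost term is unchanged and $\Delta\ge0$
by Lemma~\ref{lem:cluster}(1). In Step~2, the cost term grows by at most
$c(p)\le\pi(t)/\sigma\le\Delta\pi(t)/t$. This proves~\eqref{eq:invariant}.

Solvency gives
\begin{equation}\label{eq:solvent}
 \cost(W_0)+\sum_{i\in N_W}f_i\le h\cdot\cc(W),
\end{equation}
and together with~\eqref{eq:invariant} we obtain $\cost(W)\le h\cdot\cc(W)$.

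\paragraph{Components.}
Now assume that $h|N_p|\ge(\sigma+1)\gamma$ for every $p$.
Then~\eqref{eq:cluster} applies to every project at level $t^*$. From the end
of this level on, every project has a covered supporter, so adding a project
never increases $\comp(V)$. From that moment, strengthen~\eqref{eq:invariant}
by replacing $\pi(t)G_t(V)$ with
\[
 \pi(t)G_t(V)+\bigl(\sigma\gamma-\pi(t)\bigr)\comp(V)
 =\sigma\gamma\comp(V)+\pi(t)\bigl(G_t(V)-\comp(V)\bigr).
\]
At level $t^*$ this changes nothing, since $\pi(t^*)=\sigma\gamma$. The left
expression shows that adding a project preserves the stronger inequality. The
right expression shows that lowering the level preserves it, and that the new
term is at least $\sigma\gamma\comp(V)$. The last claim of the lemma now
follows from~\eqref{eq:solvent}. \qed

\subsection{Proof of Lemma~\ref{lem:ejr}}

Start with $W_0=\emptyset$. For $t=n,n-1,\dots,1$, repeat the following while
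possible. Choose a project $p\notin W_0$ and $t$ of its supporters who each
satisfy
\[
 u_i(W_0)+c(p)+\sigma\gamma\le ht,
\]
add $p$ to $W_0$, and charge each of these voters $c(p)/t$. This takes
polynomial time.

If $p$ is never added and $\emptyset\ne S\subseteq N_p$, then some member of
$S$ violates the displayed inequality at the end of round $t=|S|$. Utilities
only grow, so $W_0$ satisfies EJR+ with slack $\sigma$.

Consider a voter whose last charge is for $p$ in round $t$, and let $u$ be her
utility just before it. All her charges were made in rounds with index at least
$t$, so they total at most $(u+c(p))/t\le h-\sigma\gamma/t$. Since $t_i\ge t$,
her fee is at most $\sigma\gamma/t$. A covered voter who is never charged owes
only $f_i\le h$. Summing over the covered voters proves solvency. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

\paragraph{Defining the outcome.}
Put $R=(\sigma+2)\gamma$ and $\theta=1+\gamma/R$. Let the symbol $0$ denote a
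voter's reserve, and set $c(0)=R$. A \emph{payment system} for an outcome $W$
consists of numbers $y_{ij}\ge0$ for $i\in N$ and
$j\in(A_i\cap W)\cup\{0\}$ such that
\[
 \sum_j y_{ij}=h\quad(i\in N),
 \qquad
 y(p):=\sum_{i\in N_p}y_{ip}\le c(p)\quad(p\in W).
\]
Its \emph{entropy} is $\sum_{i,j}y_{ij}\ln(c(j)/y_{ij})$, where zero entries
contribute zero. Among all outcomes, feasible or not, and all their payment
systems, choose $(W_0,y)$ to maximize the entropy minus the cost of the
outcome. A maximizer exists by compactness.

Let $q_i=y_{i0}/R$. Call $p\in W_0$ \emph{underpaid} if $y(p)<c(p)$. The
derivative of $x\ln(c(j)/x)$ is $\ln(c(j)/x)-1$. A voter can always move money
from a project to her reserve, and she can move it back if the project is
underpaid. Optimality therefore gives, for $p\in A_i\cap W_0$,
\begin{equation}\label{eq:kkt}
 y_{ip}\le q_ic(p),\qquad\text{with equality if $p$ is underpaid.}
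\end{equation}
In particular, $q_i>0$.

\paragraph{Adding a project.}
For each voter, let $\hat q_i>0$ be the unique solution of
\begin{equation}\label{eq:water}
 \sum_j\min\{y_{ij},\hat q_ic(j)\}+\hat q_i\gamma=h .
\end{equation}
Thus the parts of her entries that lie above the levels $\hat q_ic(j)$ sum to
$\hat q_i\gamma$. We claim that $Q:=\sum_{i\in N_p}\hat q_i\le1$ for every
$p\notin W_0$.

Suppose that $Q>1$. Add $p$, and let each supporter pay it
$x_i=\hat q_ic(p)/Q\le\hat q_i\gamma$, taken from the parts above those levels.
These payments sum to $c(p)$. The withdrawal lowers her entropy by at most
$x_i(\ln(1/\hat q_i)-1)$, and the new entry contributes $x_i\ln(Q/\hat q_i)$.
The total entropy rises by at least $c(p)(1+\ln Q)>c(p)$, contradicting
optimality.

\paragraph{The core condition.}
For $p\in A_i$, define the price $z_{ip}=\min\{y_{ip},\hat q_ic(p)\}$ if
$p\in W_0$, and $z_{ip}=\hat q_ic(p)$ otherwise. The prices of each project sum
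to at most its cost. If $u_i(T)>u_i(W_0)+R+\gamma$, then
\[
 \sum_{p\in A_i\cap T}z_{ip}
 \ge\sum_{p\in A_i\cap W_0}z_{ip}+\hat q_i\bigl(u_i(T)-u_i(W_0)\bigr)
 >\sum_{p\in A_i\cap W_0}z_{ip}+\hat q_i(R+\gamma)\ge h,
\]
where the last step uses~\eqref{eq:water}. If this holds for every member of a
nonempty group $S$, summing gives $\cost(T)>h|S|$. Since
$R+\gamma=(\sigma+3)\gamma$, the outcome is in the core with slack $\sigma+3$.

\paragraph{Removing a project.}
Suppose that we remove an underpaid project $d$. Let a supporter $i$ distribute
$y_{id}$ over her reserve and her other underpaid projects, adding
$\delta_j\le a\,y_{ij}$ to entry $j$ for some $a\ge0$. By~\eqref{eq:kkt}, all
entries involved initially have $y_{ij}/c(j)=q_i$. Her entropy therefore falls
by
\begin{equation}\label{eq:removal}
 \sum_j(y_{ij}+\delta_j)\ln\Bigl(1+\frac{\delta_j}{y_{ij}}\Bigr)
 \le\sum_j\delta_j\Bigl(1+\frac{\delta_j}{y_{ij}}\Bigr)
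 \le(1+a)\,y_{id}.
\end{equation}
By optimality, every redistribution that yields a payment system lowers the
total entropy by at least $c(d)$. Moving everything to the reserves is always
possible, with $a=\gamma/R$. Hence
\begin{equation}\label{eq:paid}
 \theta\,y(p)\ge c(p)\qquad\text{for every }p\in W_0 .
\end{equation}

\begin{lemma}\label{lem:deficit}
$\sum_{p\in W_0}(c(p)-y(p))\le\gamma\sum_{i\in N_{W_0}}q_i$.
\end{lemma}
\begin{proof}
Consider top-ups $g_{ip}\ge0$ from voters to their underpaid projects, subject
to $\sum_pg_{ip}\le\gamma q_i$ and $\sum_ig_{ip}\le c(p)-y(p)$. Choose them to
maximize their total and, subject to that, to minimize
$\sum_{i,p}g_{ip}^2/y_{ip}$. It suffices to show that they complete the payment
of every project.

Suppose that $y(d)+\sum_ig_{id}<c(d)$ for some $d$, and let $i\in N_d$. By
maximality, $\sum_pg_{ip}=\gamma q_i$. By minimality,
$g_{ip}/y_{ip}\le a_i:=g_{id}/y_{id}$ for each of her underpaid projects $p$,
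since otherwise she could shift a small amount from $p$ to $d$.

Remove $d$. Let each $i\in N_d$ add $g_{ip}c(d)/\gamma$ to each of her other
underpaid projects $p$, and $g_{id}c(d)/\gamma$ to her reserve. These amounts
sum to $q_ic(d)=y_{id}$. No project is overpaid, because $c(d)\le\gamma$. Each
of her entries grows by a factor of at most $1+a_i$; for the reserve, this uses
$y_{id}\le y_{i0}$. By~\eqref{eq:removal}, the entropy falls by at most
$\sum_{i\in N_d}(y_{id}+g_{id})<c(d)$, contradicting optimality.
\end{proof}

\begin{lemma}\label{lem:fees}
$\sum_{i\in N_{W_0}}1/t_i\le\theta\sum_{i\in N_{W_0}}q_i$.
\end{lemma}
\begin{proof}
Let $w_i=h-Rq_i$ be the total that voter $i$ pays to projects. Fix $p\in W_0$.
It has a supporter by~\eqref{eq:paid}. Put $x_i=y_{ip}/c(p)$ for $i\in N_p$,
and $\xi_p=1/(\theta|N_p|)$. By~\eqref{eq:kkt}, we have $x_i\le q_i$, and hence
$x_i(R+c(p))\le h$. By~\eqref{eq:paid}, the average of the $x_i$ is at least
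$\xi_p$. In particular, $\xi_p$ and all $x_i$ are smaller than $h/R$.

The functions $\psi(x)=x/(h-Rx)$ and $x\mapsto(x-\xi_p)/(h-Rx)$ are therefore
increasing on $[0,h/R)$. Since $x_i=0$ whenever $w_i=0$, we obtain
\[
 \sum_{i\in N_p:\,w_i>0}\frac{y_{ip}}{w_i}(q_i-\xi_p)
 \ge c(p)\sum_{i\in N_p}\psi(x_i)(x_i-\xi_p)
 \ge c(p)\,\psi(\xi_p)\sum_{i\in N_p}(x_i-\xi_p)\ge0 .
\]
Sum over $p\in W_0$, using $\xi_p\ge1/(\theta t_i)$ for $i\in N_p$ and
$\sum_py_{ip}/w_i=1$. This gives
$\sum_{i:\,w_i>0}\bigl(q_i-1/(\theta t_i)\bigr)\ge0$. A covered voter with
$w_i=0$ has $q_i=h/R>\xi_p\ge1/(\theta t_i)$ for any of her projects
$p\in W_0$. The claim follows.
\end{proof}

\paragraph{Solvency.}
By Lemma~\ref{lem:deficit},
\[
 \cost(W_0)\le\sum_{i\in N_{W_0}}(h-Rq_i+\gamma q_i)
 =h\cdot\cc(W_0)-(\sigma+1)\gamma\sum_{i\in N_{W_0}}q_i .
\]
By Lemma~\ref{lem:fees}, the fees total at most
$\sigma\theta\gamma\sum_{i\in N_{W_0}}q_i$. Since
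$\sigma\theta=\sigma+\sigma/(\sigma+2)<\sigma+1$, the outcome is solvent. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both elections consist of $D\ge3$ districts of equal size arranged along a
path. The committee size $k$ equals the size of one district, so $h=1/D$. Each
district contains $r=\tau D$ \emph{border voters}, whose joint share is $\tau$.
For each pair of consecutive districts there is one \emph{bridge}, approved
exactly by their border voters. Every other project is \emph{local}, meaning
that its supporters lie in one district. An outcome $\tau$-severs each of the
$D-1$ bridges that it omits.

\paragraph{EJR+ with slack below one.}
Choose $D$ with $s\le1-3/D$, and let $\ell=3r$. Each district has
$k=\ell D+D-2$ voters. For each border voter, there are three local projects
approved by everyone in her district except her. A district thus has $\ell$
local projects, and the supporters of each have share
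$\ell+1-3/D\ge\ell+s$.

If a local project is unfunded, EJR+ with slack $s$ requires one of its
supporters to have utility at least $\ell$. However, a border voter approves at
most $\ell-3+2$ projects, and every other voter of that district approves at
most $\ell-1$ funded projects. Hence all $\ell D$ local projects are funded,
which leaves room for at most $D-2$ bridges.

\paragraph{Exact EJR.}
Choose $D\ge\max\{3,2/\varepsilon\}$, and let $\ell=2r$. Besides its border
voters, each district contains $r-1$ disjoint parties of $\ell D-1$ voters.
Thus $k=(r-1)\ell D+1$. For each party and each border voter of the same
district, there are $\ell$ local projects approved exactly by that party and
that voter. This group has share $\ell$, so EJR requires one of its members to
have utility at least $\ell$. Every project has at least $\tau D=\tau n/k$
supporters.

We claim that an EJR outcome funds at least $(r-1)\ell$ local projects in each
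district. This is clear if every party has utility at least $\ell$. Otherwise,
every border voter of the district must have utility at least $\ell$, of which
at least $\ell-2$ comes from local projects. Each local project has exactly one
border supporter, so at least $r(\ell-2)=(r-1)\ell$ of them are funded.

Consequently, at most one bridge is funded. Every component then has at most
$2n/D$ voters, so $\cons(W)\le\frac2D\binom n2$. On the other hand, $2(r-1)$
local projects connect a district along a path that alternates between border
voters and parties. Together with all bridges, they connect all voters at cost
$2(r-1)D+D-1\le k$. Hence the election is connected and
$\OPT_{\cons}=\binom n2$. \qed

\section{Omitted Proofs for CONS and Representation}\label{app:cons}

\subsection{Proof of Theorem~\ref{thm:cons}}

Apply Lemma~\ref{lem:completion} with $\sigma=2$ to the outcome of
Lemma~\ref{lem:ejr} or of Lemma~\ref{lem:core}. The result $W$ is $2$-linked
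and has the required proportionality. We only add projects to it. Every project
has a supporter in $N_W$, so no addition creates a new component.

\paragraph{Joining the components.}
Suppose that there are at least two components. If some project has supporters
in two of them, add it. Otherwise, every project meets exactly one component.
Along a chain in $P$ between two different components, there are then two
consecutive projects that share a voter and meet different components. Add
both. In either case, we reduce the number of components at cost at most
$2\gamma$. We reach an outcome $W_1$ with one component. Writing $z=\cc(W_1)$,
we have
\[
 \cost(W_1)\le\cost(W)+2\gamma(\comp(W)-1)\le hz-2\gamma .
\]

\paragraph{Increasing coverage.}
Let $W^*$ be a feasible outcome with $\cc(W^*)=C^*:=\OPT_{\cc}$, and put
$x=1-z/C^*\in[0,1]$. Since $C^*\le n$, we have $b-hz\ge xb$. Repeatedly add a
project that covers the most new voters per unit cost. In part (a) choose it
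from $P$, and in part (b) from $W^*$. Stop when the added cost reaches $b-hz$,
or when no available project covers a new voter. The added cost is at most
$b-hz+\gamma$. If the process stops for the second reason, at least $C^*$
voters are covered. Assume that it stops for the first.

In part (a), if the current coverage is $z'<C^*$, some project of $W^*$ covers
at least $(C^*-z')/b$ new voters per unit cost. Adding the chosen project $p$
thus multiplies the shortfall by at most $1-c(p)/b\le e^{-c(p)/b}$. The final
shortfall is at most $C^*xe^{-x}\le C^*/e$.

In part (b), continuing the process through all of $W^*$ would cover at least
$xC^*$ new voters at cost at most $b$. The gains per unit cost are
nonincreasing, so our prefix covers at least $x^2C^*$ new voters. The final
shortfall is at most $C^*x(1-x)\le C^*/4$.

\paragraph{From CC to CONS.}
Let $\alpha=1-1/e$ in part (a) and $\alpha=3/4$ in part (b). At least $\gamma$
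of the budget remains. If some voter is uncovered, add one project that she
approves, which exists because the election is connected. The final outcome
$W_2$ is feasible and has one component. If it covers everyone, it is optimal
for both scores. Otherwise $\cc(W_2)\ge\alpha C^*+1$, and
\[
 \cons(W_2)=\binom{\cc(W_2)}2\ge\frac{(\alpha C^*)^2}{2}
 \ge\alpha^2\binom{C^*}2\ge\alpha^2\,\OPT_{\cons}.
\]
All steps in part (a) take polynomial time. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

\paragraph{Hardness.}
\citet{feige1998} proves that, for every fixed $\eta>0$, it is NP-hard to
distinguish set systems in which $k$ sets cover the universe $U$ from those in
which any $k$ sets cover at most $(1-1/e+\eta)|U|$ elements. Let $\eta\le1/10$.
We may assume that every element lies in some set. We may also assume
$k\ge6/\eta$, since smaller values can be handled by enumeration, and
$|U|\ge1/\eta$, by copying elements.

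Make the elements voters and the sets unit-cost projects, and add
$\lceil\eta|U|\rceil\le2\eta|U|$ voters who approve everything. The election is
connected, and each project has at least $\eta n/2\ge3n/k$ supporters. In the
first case, $\OPT_{\cons}=\binom n2$. In the second, every feasible outcome
covers at most $(1-1/e+3\eta)n$ voters, so
$\OPT_{\cons}\le(1-1/e+3\eta)^2\binom n2$. A sufficiently small $\eta$ proves
(a).

\paragraph{The ratio $9/16$.}
Let $n=4g$ and $k=2g$, with $g\ge4$. A party of $2g$ voters approves $g$ party
projects. Each of the other $2g$ voters has one project, approved by her and by
the same six party members. The election is well supported. One party project
and $2g-1$ other projects connect $4g-1$ voters.

The remaining $2g-6$ party members have share $g-3$ and approve only party
projects. EJR with slack $s$ therefore forces at least $g-3-s$ party projects,
so at most $3g+3+s$ voters are covered. As $g$ grows,
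$\binom{3g+3+\lceil s\rceil}2/\binom{4g-1}2$ tends to $9/16$. This proves (b).

\paragraph{PAIRS.}
Arrange $n=Dg$ voters in $D$ rows and $g$ columns, and let $k=\binom g2$. Each
row has $k$ projects approved exactly by that row. Each pair of columns has one
project approved exactly by those two columns. For large $g$, the election is
well supported. The $k$ column projects cover all voter pairs.

A row has share $k/D$, and each voter approves $g-1$ column projects. EJR with
slack $s$ thus forces at least $k/D-g-s$ projects of each row, leaving room for
at most $D(g+s)$ column projects. Hence
\[
 \pairs(W)\le D\binom g2+D(g+s)\binom{2D}2 .
\]
As $g$ grows, the ratio of this bound to $\binom{Dg}2$ tends to $1/D$. Choosing
$D>1/\varepsilon$ proves (c). \qed

\section{Omitted Proof for Linking without Slack}\label{app:ma}

\subsection{Proof of Theorem~\ref{thm:ma}}

The rule takes polynomial time, and its outcome is feasible because no voter
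spends more than $h$. At termination, the supporters of an unfunded project $p$
hold less than $c(p)$. A group $S\subseteq N_p$ has therefore spent more than
$h|S|-c(p)$ on projects that its members approve. This is PJR+.

Fix $F\subseteq W$ and $Z\subseteq N$. Call the components that remain after
deleting $Z$ from the voter graph of $W\setminus F$ \emph{parts}. Let
$p_1,p_2,\dots$ be the funded projects in order. Write $M_j(S)$ for the money
spent by a group $S$ in the first $j$ steps, and put
\[
 L_j=M_j(Z)+\cost(F\cap\{p_1,\dots,p_j\}).
\]

\begin{lemma}\label{lem:ma}
For each step $j$, there is a set $K_j$, either a part or empty, such that
$M_j(N_p\setminus K_j)\le L_j$ for every project $p$ that is open at the start
of step $j$.
\end{lemma}
\begin{proof}
For $j=0$, the inequality holds for all projects with $K_0=\emptyset$. Let $p$
be open at the start of step $j\ge1$. Both $p$ and $p_j$ were open at all
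earlier steps, so the inequality for $j-1$ holds for both. We distinguish three
cases, depending only on $p_j$.

If $p_j\in F$, keep $K_j=K_{j-1}$. The left side grows by at most $c(p_j)$, and
the right side by at least $c(p_j)$.

If $N_{p_j}\subseteq K_{j-1}\cup Z$, again keep $K_j=K_{j-1}$. Every new payment
from outside $K_j$ comes from $Z$ and is counted on the right side.

Otherwise, $N_{p_j}\setminus Z$ is nonempty and lies in a single part other
than $K_{j-1}$. Let $K_j$ be that part. Since $N_{p_j}$ avoids $K_{j-1}$, the
choice of $p_j$ gives
\[
 M_{j-1}(N_p)\le M_{j-1}(N_{p_j})=M_{j-1}(N_{p_j}\setminus K_{j-1})\le L_{j-1}.
\]
Once more, every new payment from outside $K_j$ comes from $Z$.
\end{proof}

Now let $p\notin W$, let $X,Y\subseteq N_p$ be disjoint of size $r$, and take
$Z$ to be a smallest set meeting all chains from $X$ to $Y$ in $W\setminus F$.
If $p$ is never open, then $hr<c(p)$ and the claimed bound is negative.
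Otherwise, let $j$ be the last step at whose start $p$ is open. After this
step, the supporters of $p$ hold less than $c(p)$. No part meets both $X$ and
$Y$, so $|N_p\setminus K_j|\ge r$. Lemma~\ref{lem:ma} gives
\[
 hr\le h|N_p\setminus K_j|<M_j(N_p\setminus K_j)+c(p)\le h|Z|+\cost(F)+c(p).
\]
Since $|Z|=\kappa_{W\setminus F}(X,Y)$, the theorem follows. \qed

\end{document}
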